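\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Reachable Sets and Simultaneously Optimal Control of Dissipative Bilinear Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study families of dissipative bilinear systems which have different drift matrices and share one open-loop control, of unrestricted duration and amplitude. When each node has enough variables protected from dissipation, the closed reachable set of a finite family is given exactly by a semidefinite program. We then ask when one control can bring every member arbitrarily close to its own optimal transfer efficiency. For families whose members have nondegenerate rank-one optima we give a necessary and sufficient condition, and explicit controls which use at most two protected variables per node. As a consequence, for two coupled spins under dipolar relaxation in the spin diffusion limit, a single pulse sequence reaches the relaxation limit of polarization transfer, to any prescribed accuracy, for all positive couplings and relaxation rates in a given compact set. We also prove that this is in general impossible in the usual four-dimensional model of the two spins. One additional variable, present in the spin system, makes it possible.
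\end{abstract}

\section{Introduction and Statement of the Problem}

Polarization transfer between two spins with coupling $J>0$ and transverse relaxation rate $k>0$ is commonly described by the system
\begin{equation}\label{four}
\begin{aligned}
\dot x_1&=-v_1y_1, &\qquad \dot y_1&=v_1x_1-ky_1-Jy_2,\\
\dot x_2&=-v_2y_2, & \dot y_2&=v_2x_2+Jy_1-ky_2,
\end{aligned}
\end{equation}
with controls $v_1,v_2$. If initially $x_1=1$ and the other variables vanish, the supremum of the achievable values of $x_2$ is \cite{KRLG,SK}
\begin{equation}\label{eta}
\eta=\frac{J}{k+\gamma},\qquad \gamma=\sqrt{J^2+k^2}.
\end{equation}
The known controls which approach this limit are computed from $J$ and $k$. A sample, however, contains spin pairs with many different values of these parameters, and all of them see the same field. How much of the efficiency (\ref{eta}) must then be given up?

Some loss seems inevitable, since parameter dispersion is normally compensated by moving back and forth, and relaxation cannot be undone. For system (\ref{four}) we prove that there is indeed a loss as soon as $\gamma$ takes three values. But under dipolar relaxation the spins have another variable $w_2$ which does not relax, and another control $u_2$ which rotates it into $y_2$. The last equation of (\ref{four}) becomes
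\begin{equation}\label{five}
\dot y_2=v_2x_2+u_2w_2+Jy_1-ky_2,\qquad \dot w_2=-u_2y_2.
\end{equation}
This changes nothing in the limit (\ref{eta}) for a single pair. We show that for an ensemble it removes the loss entirely: one control brings $x_2$ as close as we wish to $\eta(J,k)$, for all $(J,k)$ in any given compact subset of the open positive quadrant.

To find the scope of this phenomenon we consider networks of $n\geq2$ nodes,
\begin{equation}\label{sys}
\dot{\mathbf x}_i=-\mathbf v_i\,y_i,\qquad
\dot y_i=\mathbf v_i^T\mathbf x_i+(Ay)_i,\qquad i=1,\ldots,n.
\end{equation}
Node $i$ has the state $z_i=(\mathbf x_i,y_i)\in\R^d\times\R$, and the entries of $\mathbf x_i$ are its \emph{protected variables}. The controls $\mathbf v_i(t)\in\R^d$ are piecewise continuous, with no restriction on amplitude or duration. We denote the first entries of $\mathbf x_i,\mathbf v_i$ by $x_i,v_i$ and the second by $w_i,u_i$. For $a\in\R^n$, the state with $x_i=a_i$ and all other variables zero is written $[a]$. The case $d=1$ is the class of systems introduced by Stefanatos and Khaneja \cite{SK}.

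An \emph{ensemble} is a family of systems (\ref{sys}) driven by the same control. Its matrices $A^\theta$ depend continuously on a parameter $\theta$ in a compact metric space $\Theta$ and have negative definite symmetric parts. Thus, for some $\kappa>0$,
\[
A^\theta+(A^\theta)^T\preceq-2\kappa I\qquad(\theta\in\Theta).
\]
A family of targets $\zeta^\theta$ is \emph{reachable} if for each $\varepsilon>0$ there are a control and a time $T$ with $|z^\theta(T)-\zeta^\theta|\leq\varepsilon$ for all $\theta$.

\begin{problem}\label{p1}
Find the targets which are reachable from given initial states.
\end{problem}

Now fix a nonzero $a\in\R^n$ with $a_i\geq0$ and $a_n=0$, and start every member at $[a]$. Let $\eta^\theta$ be the supremum of $x_n(T)$ when the control is designed for the member $\theta$ alone. We say that the ensemble is \emph{simultaneously optimizable} if for each $\varepsilon>0$ one control gives
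\[
x_n^\theta(T)\geq\eta^\theta-\varepsilon\qquad\mbox{for all }\theta\in\Theta.
\]

\begin{problem}\label{p2}
Decide whether an ensemble is simultaneously optimizable, and if it is, construct the controls.
\end{problem}

For a single system these problems are answered by the semidefinite program of \cite{SK}. Robustness to relaxation rates was proposed as a further goal in the outlook of \cite{KRLG}. Dispersion of resonance offsets can be refocused \cite{KLKLG}. Dispersion of field strengths and couplings can be compensated by Lie bracket constructions when there is no relaxation \cite{LK}. Pulses for ensembles with both dispersion and relaxation have been designed numerically \cite{RL}. We know of no earlier result showing that the limit (\ref{eta}) can be approached over a whole range of $J$ or $k$ at once.

The paper is arranged as follows. Section \ref{sdp} reduces Problem \ref{p1} to a semidefinite program, provided $d$ is large enough. Section \ref{simul} contains the main result, Theorem \ref{main}. It solves Problem \ref{p2}, for $d\geq2$, when each member has a nondegenerate rank-one optimum. If in addition only one node is initially excited, then apart from crude bounds the controller needs to know just one number about the $n\times n$ matrix $A$. Section \ref{remarks} shows that $d=2$ cannot be lowered to $d=1$, and gives a counterexample to the rank-one conjecture of \cite{SK}. Section \ref{examples} treats uniform chains of any length and the full two-spin master equation.

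\section{Reduction of the Ensemble Problem to a Semidefinite Program}\label{sdp}

We begin with estimates which hold regardless of the control and its duration.

\begin{lemma}\label{stab}
(a) Each member satisfies $|z(T)|^2+2\kappa\int_0^T|y|^2dt\leq|z(0)|^2$. If $\tilde z$ solves the same equation up to an additive error $r(t)$, then
\[
|\tilde z(T)-z(T)|\leq|\tilde z(0)-z(0)|+\int_0^T|r|\,dt.
\]
(b) Two members with matrices $A,A'$ satisfy
\[
|z(T)-z'(T)|\leq|z(0)-z'(0)|+\frac{\|A-A'\|}{2\kappa}\,|z'(0)|.
\]
\end{lemma}

\begin{proof}
We have $\frac{d}{dt}|z|^2=2y^TAy\leq-2\kappa|y|^2$. So the propagators are contractions, and variation of constants completes (a). For (b), use
\[
\frac{d}{dt}|z-z'|^2\leq-2\kappa|y-y'|^2+2\|A-A'\|\,|y-y'|\,|y'|
\leq\frac{\|A-A'\|^2}{2\kappa}|y'|^2,
\]
and bound the integral of $|y'|^2$ by (a).
\end{proof}

Let $\Theta=\{1,\ldots,N\}$. The \emph{Gram matrix} of node $i$ is the $N\times N$ matrix with entries $z_i^\theta\cdot z_i^{\theta'}$. For a symmetric matrix $M$ consisting of $N\times N$ blocks $M^{\theta\theta'}$ of size $n\times n$, define $N\times N$ matrices $\mathcal A_i(M)$ by
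\[
\mathcal A_i(M)^{\theta\theta'}=\left(A^\theta M^{\theta\theta'}+M^{\theta\theta'}(A^{\theta'})^T\right)_{ii}.
\]
The next theorem combines the straight-line trajectories of \cite{SK} with an idea from quantum query complexity, that of following Gram matrices indexed by the unknown parameter \cite{BSS}. Belovs and Yolcu \cite{BY,Y} prove a discrete-time analogue, in which the controller may apply any unitary to the whole state.

\begin{theorem}\label{reach}
(a) Let $\Theta$ have $N$ elements, and let $P_i$ and $Q_i$ be the Gram matrices of the initial states and of the targets. If the targets are reachable, there is an $M$ such that
\begin{equation}\label{lmi}
M\succeq0,\qquad Q_i=P_i+\mathcal A_i(M),\quad i=1,\ldots,n.
\end{equation}
The converse holds when $d\geq N$.

(b) Let $\Theta$ be compact, and let the initial states and targets be continuous in $\theta$. Allow extra protected variables, with initial and target value zero, whose number may depend on the accuracy. Then the targets are reachable if and only if (\ref{lmi}) is feasible on every finite subset of $\Theta$.
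\end{theorem}

\begin{proof}
Stack the vectors $y^\theta$ into $\mathbf y\in\R^{nN}$. The controls cancel in the derivative of $z_i^\theta\cdot z_i^{\theta'}$, so the Gram matrix of node $i$ has derivative $\mathcal A_i(\mathbf y\mathbf y^T)$. Hence the final Gram matrices of any trajectory satisfy (\ref{lmi}) with $M=\int_0^T\mathbf y\mathbf y^Tdt$. Lemma \ref{stab}(a) bounds $\tr M$ independently of the control and of $d$, so we can pass to a limit. This proves necessity in (a) and (b).

Conversely, suppose that (\ref{lmi}) holds and $d\geq N$. Short strong pulses approximate the rotations in the plane of $y_i$ and a protected variable, and these generate $SO(d+1)$. We may therefore use instantaneous rotations of each node. Two $(d+1)\times N$ matrices with the same Gram matrix differ by such a rotation, because $N<d+1$. So we may assume that the initial and target states of node $i$ are the columns of $P_i^{1/2}$ and $Q_i^{1/2}$, placed in the first $N$ protected variables. We replace these matrices by $(P_i+\varepsilon I)^{1/2}$ and $(Q_i+\varepsilon I)^{1/2}$. By Lemma \ref{stab}(a) this causes an error of at most $2\sqrt{n\varepsilon}$.

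Choose a smooth function $g$ of period one, vanishing at the integers, with $\int_0^1gg^Tdt=M$. For instance, multiply the eigenvectors of $M$ by bump functions with disjoint supports and add. For a large integer $K$ we prescribe $\mathbf y(t)=g(t)/\sqrt K$ on $[0,K]$, and put
\[
P_i(t)=P_i+\varepsilon I+\mathcal A_i\Big(\int_0^t\mathbf y\mathbf y^T\Big)
=\Big(1-\frac tK\Big)P_i+\frac tKQ_i+\varepsilon I+O(1/K).
\]
Let $Y_i,R_i\in\R^N$ have entries $y_i^\theta$ and $(A^\theta y^\theta)_i$. For large $K$ we have $P_i(t)-Y_iY_i^T\succeq\varepsilon I/2$ throughout. Solve the $N\times N$ matrix equation
\[
\dot X_i=-\mathbf v_iY_i^T,\qquad \mathbf v_i=(X_i^T)^{-1}(\dot Y_i-R_i),\qquad X_i(0)=(P_i+\varepsilon I)^{1/2}.
\]
The derivative of $X_i^TX_i+Y_iY_i^T$ is $R_iY_i^T+Y_iR_i^T=\dot P_i(t)$, so $X_i^TX_i=P_i(t)-Y_iY_i^T$. Thus $X_i$ and its inverse stay bounded, and the solution exists on $[0,K]$. The columns of $X_i$ and the prescribed $y^\theta$ solve (\ref{sys}) with the common controls $\mathbf v_i(t)$. The final Gram matrices are $Q_i+\varepsilon I$, and a last rotation completes (a).

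For sufficiency in (b), apply (a) to a fine finite net in $\Theta$, and pass to the other members by Lemma \ref{stab}(b).
\end{proof}

\begin{corollary}
Let $\mathcal E(\Theta)$ be the supremum of $\min_\theta x_n^\theta(T)$ over all $d$ and all controls, starting from $[a]$. If $\Theta$ is finite, then $\mathcal E(\Theta)$ is the maximum of $\min_\theta g_\theta$ over $g\in\R^N$ and $M\succeq0$, subject to the semidefinite constraints
\[
P_i+\mathcal A_i(M)\succeq0\quad(i<n),\qquad \mathcal A_n(M)\succeq gg^T.
\]
If $\Theta'\subset\Theta$ is finite and each $A^\theta$ is within $\delta$ of a matrix indexed by $\Theta'$, then $0\leq\mathcal E(\Theta')-\mathcal E(\Theta)\leq\delta|a|/2\kappa$.
\end{corollary}

\begin{proof}
A matrix with first row $g^T$ and Gram matrix $Q_n$ exists exactly when $Q_n\succeq gg^T$. Now use Theorem \ref{reach} and Lemma \ref{stab}(b).
\end{proof}

For $N=1$ we recover the program of \cite{SK}, written with inequalities. For every $d\geq1$,
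\begin{equation}\label{single}
\eta^2=\max\left\{2(AM)_{nn}:\ M\succeq0,\ \ a_i^2+2(AM)_{ii}\geq0\ \ (i<n)\right\}.
\end{equation}

\section{Simultaneously Optimal Controls}\label{simul}

We call a system \emph{regular} if $\eta>0$ and (\ref{single}) has a unique optimal solution, which makes the $n-1$ scalar constraints equalities and has the form $mm^T$ with all $m_i>0$. This is what we mean by a nondegenerate rank-one optimum. Section \ref{examples} gives open sets of regular systems for every $n$. We define the \emph{matched rates} $\alpha_i$ of a regular system, and some notation, by
\[
(Am)_i=-\alpha_im_i,\qquad f=a+\eta e_n,\qquad\Sigma=\diag(1,\ldots,1,-1).
\]
The constraints and the value of (\ref{single}) then read
\begin{equation}\label{balance}
2\alpha_im_i^2=\Sigma_{ii}f_i^2,\qquad i=1,\ldots,n.
\end{equation}

\begin{theorem}\label{main}
For an ensemble of regular systems the following are equivalent.
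\begin{enumerate}
\item[(i)] It is simultaneously optimizable, with $d$ allowed to depend on the accuracy.
\item[(ii)] It is simultaneously optimizable with $d=2$.
\item[(iii)] There are a function $\gamma:\Theta\to(0,\infty)$, real constants $c_i$ and exponents $s_i\in\{1,-1\}$ such that $\alpha_i^\theta=c_i\,\gamma(\theta)^{s_i}$ for all $i$ and $\theta$.
\end{enumerate}
When these hold, the targets $[\eta^\theta e_n]$ are reachable with $d=2$.
\end{theorem}

The controls are built from weak oscillations. A \emph{tone} consists of a frequency $\nu>0$, a real diagonal matrix $\Omega\preceq\nu I$ and a complex diagonal matrix $V$. To play it for a time $T$ means to apply
\begin{equation}\label{tone}
v_i(t)=\sqrt{2/T}\,\re(V_{ii}e^{\ii\nu t}),\qquad u_i=\sqrt{\nu(\nu-\Omega_{ii})},\qquad0\leq t\leq T.
\end{equation}
Its \emph{generator} is the real matrix
\[
G^\theta=\re\left[V^*(\ii\Omega-A^\theta)^{-1}V\right],
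\]
where the real part is taken entrywise. The Hermitian part of $\ii\Omega-A^\theta$ is at least $\kappa I$. So the inverse exists and has norm at most $1/\kappa$, and $G^\theta+(G^\theta)^T\succeq0$.

The purpose of $w_i$ is to make node $i$ respond as if it were driven at the frequency $\Omega_{ii}$, which may be negative. If $\Omega_{ii}=\nu$, then $w_i$ is not used.

\begin{lemma}\label{tonelemma}
As $T\to\infty$, the control (\ref{tone}) takes $[x]$ to $[e^{-G^\theta}x]+O(T^{-1/2}|x|)$, uniformly in $\theta$.
\end{lemma}

\begin{proof}
Let $|x|=1$. Put $\sigma=\sqrt{2/T}$, $U=\diag(u_i)$, and
\[
\hat x(t)=e^{-Gt/T}x,\qquad\hat y(t)=(\ii\Omega-A)^{-1}V\hat x(t).
\]
These two functions are bounded and their derivatives are $O(\sigma^2)$. Consider the trial trajectory
\[
\tilde y=\sigma\re(\hat ye^{\ii\nu t}),\qquad
\tilde w=\frac\sigma\nu\re(\ii U\hat ye^{\ii\nu t}),\qquad
\tilde x=\hat x-\sigma^2\re\frac{V\hat ye^{2\ii\nu t}}{4\ii\nu}.
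\]
We have $\dot{\hat x}=-\frac12\sigma^2\re(V^*\hat y)$ and
\[
\diag(v_i)\,\tilde y=\tfrac12\sigma^2\re(V^*\hat y)+\tfrac12\sigma^2\re(V\hat ye^{2\ii\nu t}),
\]
so the equation for $x$ holds up to $O(\sigma^4)$. The equation $\dot w=-Uy$ holds up to $O(\sigma^3)$. So does the equation for $y$, because $\nu I-U^2/\nu=\Omega$ gives
\[
\ii\nu\hat y=V\hat x+\ii U^2\hat y/\nu+A\hat y.
\]
At all times the trial trajectory is within $O(\sigma)$ of $[\hat x(t)]$. By Lemma \ref{stab}(a) the total error is $O(\sigma+\sigma^3T)=O(\sigma)$. The constants depend on $A$ only through the bound $1/\kappa$.
\end{proof}

\begin{lemma}\label{sweep}
Let $0<\delta<\pi/4$. Suppose that the generators of the tones $(\nu_j,\Omega_j,V_j)$, $j=1,\ldots,q$, satisfy
\begin{equation}\label{match}
\Big|\sum_jG_j^\theta\,\Sigma f^\theta-f^\theta\Big|\leq\delta\qquad(\theta\in\Theta).
\end{equation}
Then a finite sequence of tones with the same pairs $(\nu_j,\Omega_j)$ takes every member from $[a]$ to within $(2+3|a|)\delta$ of $[\eta^\theta e_n]$.
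\end{lemma}

\begin{proof}
We make all members follow the arcs $p(\phi)=a\cos\phi+\eta e_n\sin\phi$ with the same angle $\phi$. Put
\[
C(\phi)=\diag\left(\sqrt{\tan\phi},\ldots,\sqrt{\tan\phi},-\sqrt{\cot\phi}\right),\qquad E=\sqrt{\sin\phi\cos\phi}\;C.
\]
Then $Cp=\sqrt{\sin\phi\cos\phi}\;\Sigma f$, $Ef=-p'$ and $\|E\|\leq1$. With $G=\sum_jG_j$ we get
\begin{equation}\label{tangent}
|CGCp+p'|=|E(G\Sigma f-f)|\leq\delta.
\end{equation}

Divide $[\delta,\pi/2-\delta]$ into steps of length $h$. In the step which starts at $\phi$, play the tones $(\nu_j,\Omega_j,\sqrt h\,C(\phi)V_j)$ one after another. Their generators are $hCG_jC$. By Lemma \ref{tonelemma}, if each tone is played long enough, the step takes $[p(\phi)]$ to $[p-hCGCp]+O(h^2)$. By (\ref{tangent}) this is within $h\delta+O(h^2)$ of $[p(\phi+h)]$. The constants may depend on $\delta$ and on the given tones, but not on $h$, $\phi$ or $\theta$.

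The propagators are contractions, so these errors add up to at most $\pi\delta/2+O(h)$. This is below $2\delta$ for small $h$. Since $|p'|\leq|f|\leq\sqrt2\,|a|$, the two omitted ends of the arc contribute at most $3|a|\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (ii) implies (i).

\emph{(i) implies (iii).} Fix two members, and mark the data of the second by a prime. Take controls with $\varepsilon\to0$. As in the proof of Theorem \ref{reach}, along a subsequence the matrices $M$ and $Q_i$ of this pair converge to a solution of (\ref{lmi}). The diagonal blocks of $M$ are optimal for (\ref{single}), so they equal $mm^T$ and $m'm'^T$. Since $M\succeq0$, its off-diagonal block is $\lambda mm'^T$ for a real number $\lambda$.

For $i<n$ the matrix $Q_i\succeq0$ has zero diagonal, and so it vanishes. At node $n$ we have $|z_n(T)|\leq\eta$ and $x_n(T)\to\eta$, and likewise for the second member. So the off-diagonal entry of $Q_n$ is $\eta\eta'$. The off-diagonal entries of (\ref{lmi}) therefore give
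\[
\lambda(\alpha_i+\alpha_i')m_im_i'=\Sigma_{ii}f_if_i',\qquad i=1,\ldots,n.
\]
If $i<n$ and $a_i=0$, then $\alpha_i^\theta$ vanishes identically and we take $c_i=0$. For every other $i$, equation (\ref{balance}) yields
\[
\frac1\lambda=\frac{|\alpha_i+\alpha_i'|}{2\sqrt{\alpha_i\alpha_i'}}=\cosh\Big(\frac12\log\frac{\alpha_i}{\alpha_i'}\Big).
\]
Hence $|\log(\alpha_i/\alpha_i')|$ is the same for all these $i$. Put $\gamma(\theta)=-\alpha_n^\theta$. The correspondence $\log\gamma(\theta)\mapsto\log|\alpha_i^\theta|$ is a well-defined isometry from a subset of $\R$ into $\R$. It has the form $t\mapsto\pm t+\mbox{constant}$, which is (iii).

\emph{(iii) implies (ii).} For real $\omega\neq0$ define a tone by $\nu=\|\Omega\|$ and
\[
(\Omega_{ii},V_{ii})=
\begin{cases}
\big(c_i\omega,\ \sqrt{|c_i|}\big)&\mbox{if }s_i=1,\\
\big(-c_i/\omega,\ \sqrt{|c_i|}/(\ii\omega)\big)&\mbox{if }s_i=-1.
\end{cases}
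\]
This tone does not depend on $\theta$. The $i$th entry of $(\ii\Omega-A)m$ is $(\ii\Omega_{ii}+\alpha_i)m_i$. By (\ref{balance}), $f_i=\sqrt{2|\alpha_i|}\,m_i$ and $c_i=\Sigma_{ii}|c_i|$. For either value of $s_i$ we find
\[
(\ii\Omega-A)m=\frac{\gamma+\ii\omega}{\sqrt{2\gamma}}\,V\Sigma f.
\]
So the $i$th entry of $V^*(\ii\Omega-A)^{-1}V\Sigma f$ is
\[
\frac{f_i}{\gamma+\ii\omega}\quad\mbox{if }s_i=1,\qquad
\frac{\ii\gamma f_i}{\omega(\gamma+\ii\omega)}\quad\mbox{if }s_i=-1.
\]
These have the same real part. Thus the generator $G_\omega$ satisfies
\begin{equation}\label{lorentz}
G_\omega\Sigma f=\frac{\gamma}{\gamma^2+\omega^2}\,f.
\end{equation}
Each of these tones moves every member in the right direction, but at a speed which depends on $\gamma$. The integral of this speed over $\omega>0$ is $\pi/2$ for every $\gamma$. This is the identity behind the integral formula for the matrix sign function \cite{JDR}, and we now discretize it.

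Take the tones with $\omega_j=j/\sqrt q$, $j=1,\ldots,q$, and multiply each $V$ by $\sqrt\mu$, where $\mu=2/(\pi\sqrt q)$. Comparing the sum with the integral of a decreasing function gives
\[
\Big|\mu\sum_{j=1}^q\frac{\gamma}{\gamma^2+\omega_j^2}-1\Big|\leq\frac{\gamma+\gamma^{-1}}{\sqrt q}.
\]
Finally, $\gamma$ and $\gamma^{-1}$ are bounded on $\Theta$. Indeed, summing (\ref{balance}) gives $2\kappa|m|^2\leq|a|^2$. For an index with $a_i>0$, the inequality $a_i^2\leq2m_i\|A\|\,|m|$ bounds $m_i$ from below. Hence $c_i\gamma^{s_i}=a_i^2/2m_i^2$ lies between positive constants. So (\ref{match}) holds for any $\delta$ once $q$ is large, and Lemma \ref{sweep} gives (ii) and the last assertion.
\end{proof}

\begin{remark}
For a fixed ensemble we may take $q$ of order $\delta^{-2}$. The constants in Lemmas \ref{tonelemma} and \ref{sweep} are then bounded by powers of $1/\delta$, since $q^{-1/2}\leq\omega_j\leq q^{1/2}$ and all the exponentials are contractions. So the duration and amplitude of the control can be taken polynomial in $1/\varepsilon$. We have not tried to optimize them.
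\end{remark}

For a single source the criterion can be read directly from $A$. Let $B=\{b_{ij}\}$ be the $2\times2$ Schur complement of $A$ on the nodes $1$ and $n$. That is, $B$ maps $(y_1,y_n)$ to $((Ay)_1,(Ay)_n)$ when $(Ay)_i=0$ for $1<i<n$. It is well defined, and $B+B^T\prec0$, because $A+A^T\prec0$.

\begin{corollary}\label{onenumber}
Let $a=e_1$ and $d\geq2$. An ensemble of regular systems is simultaneously optimizable if and only if $b_{11}/b_{22}$ is constant on $\Theta$ or $\det B$ is constant on $\Theta$.
\end{corollary}

\begin{proof}
Only the rates $\alpha=\alpha_1$ and $\beta=-\alpha_n$ are nonzero, so (iii) says that $\alpha/\beta$ or $\alpha\beta$ is constant. With $t=m_n/m_1$ we have $\alpha=-b_{11}-b_{12}t$ and $\beta=b_{22}+b_{21}/t$. If we vary $t$, keeping $(Am)_i=0$ at the inner nodes and rescaling $m$, we obtain feasible points of (\ref{single}) with value $\beta t^2/\alpha$. The logarithmic derivative of this value, multiplied by $t$, is $b_{22}/\beta-b_{11}/\alpha$, and it vanishes at the optimum. Together with $(\alpha+b_{11})(\beta-b_{22})=-b_{12}b_{21}$, this gives
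\begin{equation}\label{image}
\alpha/\beta=b_{11}/b_{22},\qquad\alpha\beta=\det B.
\end{equation}
The claim follows.
\end{proof}

The numbers (\ref{image}) are the conjugate-image impedances of classical two-port theory \cite{SR}. The corollary shows that an optimal controller need not know them both. Their ratio or their product is enough.

\section{Remarks on the Number of Protected Variables and on the Rank}\label{remarks}

We return to system (\ref{four}), with $a=e_1$ and with $\eta,\gamma$ as in (\ref{eta}). We shall use the identities
\begin{equation}\label{ident}
k+J\eta=\frac J\eta-k=\gamma,\qquad
\frac{d}{dt}\left(\eta^2|z_1|^2+|z_2|^2\right)=-2k(y_2-\eta y_1)^2.
\end{equation}
The first of these says that $Af=-\gamma\Sigma f$, where $f=(1,\eta)^T$.

\begin{theorem}\label{nogo}
An ensemble of four-dimensional systems (\ref{four}), with $J,k>0$, is simultaneously optimizable if and only if $\sqrt{J^2+k^2}$ takes at most two values on it.
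\end{theorem}

\begin{proof}
Suppose that $\gamma$ takes only the values $\gamma_1,\gamma_2$. Tones with $\Omega=\nu I$ need only $d=1$. With $V=I$ and $\nu\to0$ their generators tend to $-A^{-1}$. With $V=\nu\Sigma$ and $\nu\to\infty$ they tend to $-\Sigma A\Sigma$. Both limits are uniform on $\Theta$, and
\[
\frac{-\gamma_1\gamma_2A^{-1}-\Sigma A\Sigma}{\gamma_1+\gamma_2}\,\Sigma f=\frac{\gamma_1\gamma_2/\gamma+\gamma}{\gamma_1+\gamma_2}\,f=f.
\]
So Lemma \ref{sweep} applies to two such tones, suitably scaled.

Conversely, take three members with distinct values $\gamma_1,\gamma_2,\gamma_3$. Suppose that a sequence of controls gives $x_2^\theta(T)\to\eta^\theta$ for all three, where $T$ may vary along the sequence. We write $o_r$ for a function whose norm in $L^r(0,T)$ tends to zero. We shall compute the limit of one integral in two ways and get different answers.

\emph{Step 1: the three members move together.} Let $X_1,Y_1,X_2,Y_2\in\R^3$ have entries $x_1^\theta$, $y_1^\theta$, $x_2^\theta/\eta^\theta$, $y_2^\theta/\eta^\theta$. By Lemma \ref{stab} these are uniformly bounded, and $Y_1,Y_2$ are bounded in $L^2$. By (\ref{ident}), $Y_2-Y_1=o_2$ and $z_1^\theta(T)\to0$. With $Y=Y_1$ and $\Gamma=\diag(\gamma_1,\gamma_2,\gamma_3)$, the equations become
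\[
\dot X_i=-v_iY_i,\qquad\dot Y_i=v_iX_i+R_i,\qquad R_i=(-1)^i\,\Gamma Y+o_2.
\]
The matrices $P_i=X_iX_i^T+Y_iY_i^T$ therefore satisfy
\begin{equation}\label{gram}
\dot P_i=(-1)^i\left(\Gamma YY^T+YY^T\Gamma\right)+o_1.
\end{equation}
Hence $P_1+P_2=\one\one^T+o_\infty$, where $\one=(1,1,1)^T$. If $\Pi$ is the orthogonal projection onto $\one^\perp$, it follows that $\Pi X_i$ and $\Pi Y_i$ are $o_\infty$. Let a bar denote the mean of the three entries, and put $p=\bar X_1^2+\bar Y_1^2\in[0,1]$. Then
\begin{equation}\label{sync}
P_1=p\,\one\one^T+o_\infty,\qquad\bar X_2^2+\bar Y_2^2=1-p+o_\infty.
\end{equation}
Moreover $p(0)=1$, $p(T)\to0$, and $\dot p=\one^T\dot P_1\one/9$ is bounded in $L^1$.

\emph{Step 2: a nonzero limit.} The integral of $p(1-p)\dot p$ tends to $-1/6$. Integrating by parts to remove the error term in (\ref{sync}), we see that every entry of $\int p(1-p)\dot P_1dt$ has the same limit. By (\ref{gram}),
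\[
\int_0^Tp(1-p)\,Y^\theta Y^{\theta'}dt\to\frac{1}{6(\gamma_\theta+\gamma_{\theta'})}.
\]
For $b,c\in\R^3$ put $b\wedge c=\det(\one,b,c)$, which depends only on $\Pi b$ and $\Pi c$. With sums and products over the cyclic permutations of $1,2,3$, we have $Y\wedge\Gamma Y=\sum_{\rm cyc}(\gamma_2-\gamma_1)Y^1Y^2$. Thus
\begin{equation}\label{nonzero}
\int_0^Tp(1-p)\,Y\wedge\Gamma Y\,dt\to\frac16\sum_{\rm cyc}\frac{\gamma_2-\gamma_1}{\gamma_2+\gamma_1}=-\frac16\prod_{\rm cyc}\frac{\gamma_2-\gamma_1}{\gamma_2+\gamma_1}\neq0.
\end{equation}

\emph{Step 3: the same limit is zero.} Here we use that each node is a plane. The vectors $U_i=\bar X_iY_i-\bar Y_iX_i\in\one^\perp$ are not affected by the controls. They satisfy $U_i=o_\infty$ and
\begin{align*}
U_i&=\bar X_i\,\Pi Y_i-\bar Y_i\,\Pi X_i=\bar X_i\,\Pi Y+o_2,\\
\dot U_i&=\bar X_i\,\Pi R_i-\bar R_i\,\Pi X_i=(-1)^i\bar X_i\,\Pi\Gamma Y+o_2.
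\end{align*}
Define
\[
\Phi(U_1,U_2)=\frac{(U_1\cdot U_2)(U_1\wedge U_2)}{|U_1|^2+|U_2|^2},\qquad\Phi(0,0)=0.
\]
This function is homogeneous of degree two and smooth away from the origin. So it is $C^1$, and its gradient is globally Lipschitz and vanishes at the origin. Since $U_i$ and $\dot U_i$ are bounded in $L^2$, replacing them by their leading terms changes $\nabla\Phi\cdot\dot U$ only by $o_1$. The leading terms of $U_1$ and $U_2$ are parallel, so only the derivative of the factor $U_1\wedge U_2$ contributes. We obtain
\[
\frac{d\Phi}{dt}=2\psi(\bar X_1^2,\bar X_2^2)\,Y\wedge\Gamma Y+o_1,\qquad\psi(s,s')=\frac{ss'}{s+s'},\quad\psi(0,0)=0.
\]
The function $\psi$ is Lipschitz on the closed positive quadrant. By (\ref{sync}),
\[
\psi(\bar X_1^2,\bar X_2^2)=p(1-p)+O(|Y_1|^2+|Y_2|^2)+o_\infty.
\]
Now $Y\wedge\Gamma Y$ is bounded in $L^1$, and it is $o_\infty$ because $\Pi Y$ is. Therefore
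\[
\frac{d\Phi}{dt}=2p(1-p)\,Y\wedge\Gamma Y+o_1.
\]
Since $\Phi(U_1,U_2)=o_\infty$, the integral in (\ref{nonzero}) tends to zero. This is a contradiction.
\end{proof}

It was conjectured in \cite{SK} that the program (\ref{single}), with equality constraints, always has an optimal solution of rank one, and this was proved there for $n\leq3$. The next example shows that the rank-one condition in the definition of regularity is a real restriction.

\begin{proposition}
For $a=e_1$ and
\[
A=\begin{bmatrix}-3&-4&0&0\\4&-3&-30&0\\0&30&-3&-4\\0&0&4&-3\end{bmatrix},
\]
the program (\ref{single}) with equality constraints has no optimal solution of rank one.
\end{proposition}

\begin{proof}
Transfer optimally across the three links, one at a time. By (\ref{eta}) each link has efficiency at least $1/2$. The sum of the three corresponding matrices $M$ is feasible and has value at least $1/64$.

Now let $mm^T$ be feasible with positive value $2m_4(4m_3-3m_4)$. Summing the constraints and the value gives $|m|^2\leq1/6$. Also $m_3m_4>0$. The constraint at node $3$ then gives $30m_2=3m_3+4m_4\neq0$, and the constraint at node $2$ gives $30m_3=4m_1-3m_2$. Hence $m_3^2\leq|m|^2/36\leq1/216$, and the value is at most $8m_3^2/3\leq1/81$.
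\end{proof}

\section{Examples}\label{examples}

Regularity can be checked with a diagonal Lyapunov function.

\begin{lemma}\label{cert}
Let $m$ have positive entries and satisfy $2m_i(Am)_i=-a_i^2$ for $i<n$. Suppose that for some $D=\diag(D_i)\succ0$ the matrix $L=-(DA+A^TD)$ is positive semidefinite with kernel $\R m$. Then the system is regular, with optimal solution $mm^T$, and $\eta^2=\sum_iD_ia_i^2/D_n$.
\end{lemma}

\begin{proof}
For every feasible $M$,
\[
\sum_{i=1}^nD_i\left(a_i^2+2(AM)_{ii}\right)=\sum_{i=1}^nD_ia_i^2-\tr(LM).
\]
So $2D_n(AM)_{nn}\leq\sum_iD_ia_i^2$. Equality holds exactly when all the constraints are equalities and $M$ is a multiple of $mm^T$, which forces $M=mm^T$.
\end{proof}

Our first example is the uniform chain with $a=e_1$. Its matrix has $-k$ on the diagonal, $J$ just below it and $-J$ just above it. The cases $n=2,3$ are solved for known parameters in \cite{SK}. Put $\xi=k/J$, and define $F_{-1}=1$, $F_0=0$, $F_{j+1}=\xi F_j+F_{j-1}$.

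\begin{proposition}\label{chain}
For all $n\geq2$ and $J,k>0$ the uniform chain is regular, and
\[
\eta=\frac{1}{F_n+\sqrt{F_{n-1}F_{n+1}}},\qquad\alpha_1=-\alpha_n=J\sqrt{\frac{F_{n+1}}{F_{n-1}}}.
\]
Every ensemble of such chains of length $n$ is simultaneously optimizable with $d=2$.
\end{proposition}

\begin{proof}
Let $\tau=\sqrt{F_{n+1}/F_{n-1}}$ and $m_{n-j}=F_{j+1}+\tau F_j$ for $-1\leq j\leq n$. These numbers are positive, and
\[
m_{i-1}=\xi m_i+m_{i+1}\quad(1\leq i\leq n),\qquad m_0=\tau m_1,\qquad m_{n+1}=\tau m_n.
\]
So $m=(m_1,\ldots,m_n)^T$ satisfies $Am=-\Lambda m$ with $\Lambda=J\tau\diag(1,0,\ldots,0,-1)$. The reversed vector $\ell_i=m_{n+1-i}$ satisfies $A^T\ell=\Lambda\ell$. With $D_i=\ell_i/m_i$ it follows that $Lm=0$. The matrix $L$ is tridiagonal and $L_{i,i+1}=-J(D_{i+1}-D_i)$. Therefore
\[
y^TLy=J\sum_{i=1}^{n-1}\Delta_i\Big(\frac{y_i}{m_i}-\frac{y_{i+1}}{m_{i+1}}\Big)^2,\qquad
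\Delta_i=m_im_{n-i}-m_{i+1}m_{n+1-i},
\]
where $\Delta_i=m_im_{i+1}(D_{i+1}-D_i)$ for $0<i<n$.

We show that these $\Delta_i$ are positive. Write $m_i=c\lambda^i+c'(-1/\lambda)^i$, where $\lambda\in(0,1)$ solves $\lambda^2+\xi\lambda=1$. Substituting and using $\Delta_0=0$, we get
\[
\Delta_i=2cc'(g_i-g_0),\qquad g_i=(-1)^i\left(\lambda^{n-2i}+(-1)^n\lambda^{2i-n}\right).
\]
Since $|g_i|<|g_0|$ for $0<i<n$, the numbers $\Delta_1,\ldots,\Delta_{n-1}$ are all positive, all negative or all zero. From $m^TAm=J\tau(m_n^2-m_1^2)<0$ we get $D_n>D_1$, so they are positive.

After rescaling $m$, Lemma \ref{cert} gives regularity and $\eta=m_n/m_1$. The matched rates are the diagonal entries of $\Lambda$, so they satisfy condition (iii) of Theorem \ref{main}.
\end{proof}

\begin{remark}
Every real matrix close enough to a uniform chain is also regular for $a=e_1$. To see this, define $\alpha,\beta>0$ by (\ref{image}) and put $\Lambda=\diag(\alpha,0,\ldots,0,-\beta)$. Both matrices $B\pm\diag(\alpha,-\beta)$ are singular and have a negative diagonal entry. So $A+\Lambda$ and $A^T-\Lambda$ have one-dimensional kernels, spanned by vectors $m$ and $\ell$ which vary continuously with $A$. Near the chain these vectors stay positive, $D_i=\ell_i/m_i$ still gives $Lm=0$, and the other eigenvalues of $L$ stay positive. Thus Corollary \ref{onenumber} yields simultaneously optimizable ensembles with $n^2-1$ independent unknown parameters.
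\end{remark}

The second example shows that the criterion can fail. Take $a=e_1$ and
\[
A=\begin{bmatrix}-k_1&-J\\J&-k_2\end{bmatrix},\qquad J,k_1,k_2>0.
\]
With $s=\sqrt{1+J^2/(k_1k_2)}$, Lemma \ref{cert} applies to $D=\diag(s-1,s+1)$ and a positive multiple of $(J,k_1(s-1))^T$. By Corollary \ref{onenumber}, an ensemble with $d\geq2$ is simultaneously optimizable exactly when $k_1/k_2$ or $J^2+k_1k_2$ is constant. So an unknown coupling alone costs nothing. On the other hand, if only $k_2$ varies, no number of protected variables removes the loss.

Our last example is the full two-spin system of \cite{KRLG}, to which we add resonance offsets $\delta_I,\delta_S$ and field strength factors $b_I,b_S$:
\begin{equation}\label{master}
\begin{aligned}
\dot\rho={}&-\ii\big[2JI_zS_z+\delta_II_z+\delta_SS_z+b_IH_I(t)+b_SH_S(t),\ \rho\big]\\
&-k\big[2I_zS_z,[2I_zS_z,\rho]\big].
\end{aligned}
\end{equation}
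Here $I_x,I_y,I_z$ and $S_x,S_y,S_z$ are the spin-$\frac12$ operators of the two spins, and factors of $\pi$ are absorbed in $J$ and $k$. The control $H_I$ is a real combination of $I_x,I_y$, and $H_S$ is one of $S_x,S_y$. The model describes dipolar relaxation in the spin diffusion limit. It omits longitudinal relaxation and chemical shift anisotropy. We use the Hilbert--Schmidt norm.

\begin{theorem}\label{spins}
Let $(J,k,\delta_I,\delta_S,b_I,b_S)$ range over a compact set on which $J,k,b_I,b_S>0$. Let $\rho(0)=I_z$ in (\ref{master}), and let $\eta$ be given by (\ref{eta}). For each $\varepsilon>0$ there is one pulse sequence such that
\[
\|\rho(T)-\eta\,2I_zS_z\|\leq\varepsilon
\]
for all parameter values, and another such that $\|\rho(T)-\eta^2S_z\|\leq\varepsilon$ for all parameter values. Even for known parameters, no pulse sequence makes the coefficient of $2I_zS_z$ exceed $\eta$, or that of $S_z$ exceed $\eta^2$.
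\end{theorem}

\begin{proof}
The upper bounds are those of \cite{KRLG}, and we verify them in the full operator space. Let $r_I,r_S,r_{IS}$ be the norms of the components of $\rho$ along the three operators of spin $I$, the three of spin $S$, and the nine products. Fields and offsets preserve these norms. The remaining terms act by the $2\times2$ drift matrix of (\ref{four}) on each of the pairs
\[
(I_x,2I_yS_z),\quad(I_y,-2I_xS_z),\quad(S_x,2I_zS_y),\quad(S_y,-2I_zS_x),
\]
and annihilate the other basis operators. By (\ref{ident}) this matrix does not increase $\eta^2y_1^2+y_2^2$. It commutes with $(y_1,y_2)\mapsto(y_2,-y_1)$, so it does not increase $y_1^2+\eta^2y_2^2$ either. Hence $\eta^4r_I^2+\eta^2r_{IS}^2+r_S^2$ is nonincreasing, which gives $r_{IS}\leq\eta$ and $r_S\leq\eta^2$.

For the construction, assume first that $\delta_I=\delta_S=0$ and $b_I=b_S=1$, and allow instantaneous rotations of each spin. Take $H_I=v_1I_y$ and $H_S=-v_2S_y+u_2S_x$. The commutation relations show that
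\[
\rho=x_1I_z+y_1I_x+y_2\,2I_yS_z+x_2\,2I_yS_x+w_2\,2I_yS_y
\]
solves (\ref{master}) when its coefficients solve (\ref{four}), amended by (\ref{five}). By Proposition \ref{chain} the matched rates are $\gamma$ and $-\gamma$. The tones in the proof of Theorem \ref{main} then have $\nu=\omega_j$ and $\Omega=\diag(\omega_j,-\omega_j)$, so they use $w_2$ but not $w_1$. Explicitly, they are
\begin{equation}\label{pulse}
H_I+H_S=c\,\cos(\omega_jt)\left(\sqrt{\tan\phi}\;I_y+\sqrt{\cot\phi}\;S_y\right)+\sqrt2\,\omega_jS_x,
\end{equation}
each applied for a long time $T_0$, with $c=\sqrt{2h\mu/T_0}$. The index $j$ runs from $1$ to $q$ in every step of $\phi$. This brings $\rho$ uniformly close to $\eta\,2I_yS_x$, and a rotation of each spin gives $\eta\,2I_zS_z$.

To continue to $S_z$, rotate to $\eta\,2I_xS_y$ and use the same five operators with $I$ and $S$ exchanged. The substitution $(z_1,z_2)\mapsto(z_2,-z_1)$ leaves $A$ unchanged and makes the three-dimensional node the source. Since (\ref{lorentz}) is even in $\omega$, we may use the tones with $-\omega_j$, which need a second protected variable only at the source. They lead to $-\eta^2S_z$, and a rotation corrects the sign.

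It remains to include offsets and field strengths, by standard methods. All propagators are contractions, so approximation errors add. By piecewise constant approximation and the Lie--Trotter formula, we can replace our control by finitely many rotations and free evolutions without offsets, uniformly on the parameter set. A rotation of both spins by $\pi$ about the $x$ axis reverses the offsets and preserves $I_zS_z$. A second use of the Lie--Trotter formula therefore approximates each free evolution without offsets by rotations and actual free evolutions, as in \cite{KLKLG}.

Finally we use \cite[Example 1]{LK}. It shows that, for a single spin without drift, driven by two transverse fields with an unknown common factor in a compact subinterval of $(0,\infty)$, one control approximates any fixed rotation uniformly in that factor. Replace each of our finitely many rotations by such a control, compressed in time so that the drift has a negligible effect.
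\end{proof}

\section{Conclusion}

With enough protected variables, the semidefinite description of reachable sets extends from one dissipative bilinear system to an ensemble. For regular systems it leads to an exact criterion for one control to serve all members optimally, and two protected variables per node are enough whenever the criterion holds. For two spins under dipolar relaxation in the spin diffusion limit, the sweep (\ref{pulse}) approaches the relaxation limit with no knowledge of the coupling or the relaxation rate beyond their range. In the four-dimensional model this is possible only when $J^2+k^2$ takes at most two values. These results concern controls of unrestricted duration and amplitude. The shortest duration for a given accuracy, and the loss caused by slow relaxation of the protected variables, are not determined here.

\end{document}
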